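# The Range of Average Behavior in Learning Models with Fading Memory

Claude

*Autonomous unpublished manuscript*

We characterize how long run average behavior can depend on mistakes in Canning's model of adaptive behavior, for one agent whose completely mixed plan depends continuously on the infinite past. With two actions and a fixed full support mistake distribution, a correspondence from mistake probabilities to average planned actions arises from some rule if and only if it is upper hemicontinuous, takes closed intervals in $(0,1)$ as values, and is single valued at probability one. The rule can be chosen monotone. Under uniform mistakes, the probabilities giving a unique invariant distribution can therefore form any $G_\delta$ set containing one. With a public coin and mistake probabilities bounded away from one, a parallel characterization holds for any finite number of actions, jointly in the probability and distribution of mistakes. It holds even if events more than $n$ periods old have influence $O(n^{-\gamma})$, for any given $\gamma<1/2$, and it fails for $\gamma>1/2$. *Journal of Economic Literature* Classification Numbers: C62, C73, D83.

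## 1. INTRODUCTION

Mistakes are added to learning models to sharpen their predictions. They are expected to erase initial conditions, to do so more thoroughly as they become more frequent, and to select an equilibrium as they vanish. In finite state models, such as those of Kandori, Mailath, and Rob [10] and Young [16], this approach works well.

Canning [5] develops it for general adaptive rules, including rules that depend continuously on the whole past. For these rules his Theorem 3b asserts that any positive mistake probability gives a unique invariant distribution. His Theorem 5 says that the invariant distributions vary upper hemicontinuously as mistakes vanish.

The first assertion is too strong. The chain of Bramson and Kalikow [4] satisfies Canning's assumptions and has two invariant distributions. His proof checks that updating contracts histories, but contraction theorems such as those of Norman [15] also require outcome probabilities that are Lipschitz in the history. His bounded memory theorem is unaffected.

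One counterexample leaves room for a substantial theory. Uniqueness might hold above a critical mistake probability. More mistakes might move average play toward the mistake distribution. Where uniqueness holds, a limit might exist as mistakes vanish. These conjectures are especially plausible for conformist agents, who are more inclined to take an action the more it has been taken before.

We show that all of them are false, by proving a converse to upper hemicontinuity. With two actions, every correspondence that meets the elementary necessary conditions is exactly the average behavior of a single conformist rule, at all mistake probabilities at once. For example, one symmetric conformist rule has a unique invariant distribution at $p<1$ if and only if $p$ is irrational. A second construction gives up conformism, uses a public coin, and keeps $p$ away from one. In return it handles any finite number of actions and all mistake distributions, with memory fading at any polynomial rate slower than $n^{-1/2}$.

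Our invariant distributions are known in ergodic theory as $g$-measures. Berger, Hoffman, and Sidoravicius [3] obtain non-uniqueness at decay rates arbitrarily close to $n^{-1/2}$. Johansson, Öberg, and Pollicott [9] and Berger, Conache, Johansson, and Öberg [2] prove uniqueness under faster decay. These results concern one transition law. We prescribe the averages along the entire family of laws that mistakes generate from one rule.

There are related results in other models. Marsan, Sablik, and Törmä [13] construct a cellular automaton that is ergodic at low and high noise but not at an intermediate level. Marsan and Sablik [12] study zero noise limit sets of automata, and Chazottes and Hochman [6] show that zero temperature limits of Gibbs states need not exist. Closest in spirit is the characterization of pressure functions by Kucherenko and Quas [11]. There convexity forces the mean of the potential to be monotone in temperature, a restriction with no counterpart here. Bergin and Lipman [1] obtain arbitrary equilibrium selection from state dependent mistake rates, whereas our mistakes are independent of history.

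We borrow widely separated time scales from [4], and the approximation of monotone rules from above and below from Hulse [8] and Gallesco, Gallo, and Takahashi [7]. The second construction uses the idea in [3] of relaying a signal through small biases at dates marked by independent coins. The new steps let the rule recover the mistake parameters from past play, monotonically in the first construction, and use them to meet a target exactly.

## 2. AVERAGE BEHAVIOR WITH FADING MEMORY

An agent has a finite set $A$ of $d\geq2$ pure actions. Let $\Delta$ be the set of mixed actions and $\Delta^\circ$ the completely mixed ones. We use the $\ell^1$ norm on vectors.

In Section 3 the outcome of a period is the action taken, so the outcome set is $S=A$. In Section 4 it also includes an independent fair coin, so $S=A\times\{0,1\}$. A history is a sequence $h=(h_1,h_2,\ldots)\in H=S^{\mathbb N}$, with the latest outcome first. The outcome $s$ changes $h$ to $sh=(s,h_1,h_2,\ldots)$.

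*Assumption 1.* The planned action is given by a *rule*, that is, a function $f:H\to\Delta^\circ$ which is continuous in the product topology.

*Assumption 2.* In each period, with probability $p$, the plan is replaced by a draw from a fixed $\alpha\in\Delta$.

Put $\theta=p\alpha$ and $|\theta|=p$. The action at $h$ then has distribution
$$\theta+(1-|\theta|)f(h).$$
For $p>0$ this is a special case of Canning's Assumptions 1, 2b, 3, and 4, with action space $\Delta$. The rule does not depend on $\theta$.

Let $E_f(\theta)$ be the set of invariant distributions on $H$, and write $w(\phi)=\int\phi\,dw$. The set of possible average planned actions is
$$F_f(\theta)=\{w(f):w\in E_f(\theta)\}.$$
Call a correspondence *admissible* if it is upper hemicontinuous and its values are nonempty compact convex subsets of $\Delta^\circ$.

**LEMMA 1.** (i) *If rules $f_n$ converge uniformly to a rule $f$, $\theta_n\to\theta$, and $w_n\in E_{f_n}(\theta_n)$, then every weak limit point of $(w_n)$ lies in $E_f(\theta)$.*

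(ii) *From any initial history, with probability one, every limit point of the empirical action frequencies lies in $\theta+(1-|\theta|)F_f(\theta)$.*

(iii) *$F_f$ is admissible, and is single valued where $|\theta|=1$.*

*Proof.* See Appendix.

Thus average behavior has a limit independent of initial conditions whenever $F_f(\theta)$ is a point. With bounded memory this is always so, and Cramer's rule makes $F_f$ a rational function of $\theta$.

## 3. CONFORMIST RULES

Let $S=A=\{0,1\}$, and identify a mixed action with the probability of action 1. Fix $\alpha\in(0,1)$ and use $p$ as the parameter. An admissible correspondence now has the form $F(p)=[\ell(p),u(p)]$, where $0<\ell\leq u<1$, $\ell$ is lower semicontinuous, and $u$ is upper semicontinuous.

A rule is *conformist* if it is weakly increasing in every coordinate of $h$. It is *symmetric* if $f(\bar h)=1-f(h)$, where $\bar h$ interchanges zeros and ones. Write $\mathbf 0$ and $\mathbf 1$ for the two constant histories.

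**THEOREM 2.** *Fix $\alpha\in(0,1)$. For a correspondence $F$ on $[0,1]$ the following are equivalent:*

(a) *$F=F_f$ for some rule $f$;*

(b) *$F$ is admissible and $F(1)$ is a point;*

(c) *$F=F_f$ for some conformist rule $f$.*

*The rule in* (c) *can be chosen with the following further properties. It has a unique invariant distribution whenever $F(p)$ is a point. The frequency of action 1 converges almost surely to $p\alpha+(1-p)\min F(p)$ from the history $\mathbf 0$, and to $p\alpha+(1-p)\max F(p)$ from $\mathbf 1$. It is symmetric if $\alpha=1/2$ and every $F(p)$ is symmetric about $1/2$.*

*Proof.* See Appendix.

The difficulty is that a conformist cannot simply estimate $p$ and act on the estimate, since this would not be monotone in the history. However, fewer mistakes produce longer runs of *both* actions. The distributions of play at different values of $p$ are therefore incomparable under stochastic dominance. A monotone function of a long enough sample can respond to them in unrelated ways.

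We use this freedom to build an amplifier. Given two bounded memory rules $a\leq b$, the agent estimates which mixture of them has recently been played and repeats it, with a pull toward a target that depends on $p$. If the pull is weak, a small persistent bias has a large effect. This gives two rules that are closer together than $a$ and $b$, but whose averages lie near prescribed curves. Repetition squeezes the rules to a common limit while their averages converge to $\ell$ and $u$.

## 4. THE RATE AT WHICH MEMORY FADES

Theorem 2 gives no bound on how slowly the past is forgotten. To measure this, let
$$\operatorname{var}_n f=\sup\{\|f(h)-f(h')\|:h_r=h'_r\text{ for all }r\leq n\}.$$
We now allow any $d\geq2$, include the coin in the outcome, and let both $p$ and $\alpha$ vary.

**THEOREM 3.** *Let $S=A\times\{0,1\}$, $0<\bar p<1$, and $0<\gamma<1/2$. Put $\Theta=\{\theta\in\mathbb R^d_+:|\theta|\leq\bar p\}$. A correspondence $F$ on $\Theta$ is admissible if and only if $F=F_f$ on $\Theta$ for some rule with $\operatorname{var}_nf=O(n^{-\gamma})$.*

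*Proof.* See Appendix.

The exponent $1/2$ cannot be raised. Theorem 1 of [2] says that a positive continuous transition probability $g$ on a finite outcome set has a unique invariant distribution if $\limsup\sqrt n\,\operatorname{var}_n\log g<2$. Our outcome probabilities are bounded away from zero on $\Theta$. Hence $\operatorname{var}_nf=o(n^{-1/2})$ forces $F_f$ to be single valued there.

## 5. APPLICATIONS

We first ask which mistake probabilities can erase initial conditions. Recall that a $G_\delta$ set is a countable intersection of open sets.

**PROPOSITION 4.** *In the model of Section 3 with $\alpha=1/2$, a set $G\subseteq[0,1]$ equals $\{p:E_f(p)\text{ is a singleton}\}$ for some rule $f$ if and only if it is a $G_\delta$ set containing 1. The rule can be chosen symmetric and conformist.*

*Proof.* By Lemma 1(i), the diameter of $E_f(p)$ in a metric for weak convergence is upper semicontinuous. Its zero set is therefore a $G_\delta$, and it contains 1.

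Conversely, write $[0,1]\setminus G=\bigcup_{j\geq1}C_j$ with each $C_j$ closed. Put
$$u(p)=\tfrac12+\sup_j 2^{-j-1}1_{C_j}(p).$$
This function is upper semicontinuous and equals $1/2$ exactly on $G$. Apply Theorem 2 to $[1-u,u]$. ∎

So raising the mistake probability can create history dependence, and can do so infinitely often. Next we turn to equilibrium selection.

**PROPOSITION 5.** (i) *In the model of Section 3, let $0<\varepsilon<1/2$. Some conformist rule has a unique invariant distribution for every $p>0$, while the long run frequency of action 1 has lower limit $\varepsilon$ and upper limit $1-\varepsilon$ as $p\to0$.*

(ii) *In the model of Section 4, let $s:\Delta\to\Delta^\circ$ be continuous and $0<\gamma<1/2$. Some rule with $\operatorname{var}_nf=O(n^{-\gamma})$ has action frequencies converging almost surely to $p\alpha+(1-p)s(\alpha)$, for every $\alpha$, every $0<p\leq\bar p$, and every initial history.*

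*Proof.* For (i), apply Theorem 2 with $F(0)=[\varepsilon,1-\varepsilon]$ and $F(p)=\{\frac12+(\frac12-\varepsilon)\sin(1/p)\}$ for $p>0$. For (ii), apply Theorem 3 and Lemma 1(ii) with $F(0)=\operatorname{conv}s(\Delta)$ and $F(\theta)=\{s(\theta/|\theta|)\}$ for $\theta\ne0$. ∎

By (i), even assuming the uniqueness asserted in [5] does not make vanishing mistakes select an equilibrium. By (ii), when they do select an average behavior, it can be any continuous completely mixed function of the mistake distribution. In both cases the multiple equilibria without mistakes are sustained by long memory, since our rules have no absorbing states.

## 6. CONCLUSION

For completely mixed rules with two actions, upper hemicontinuity, convexity, and uniqueness under pure noise are all that fading memory implies about average planned behavior. Conformism adds no restriction. With a public coin and $p$ bounded away from one, neither does polynomial forgetting with exponent below $1/2$. We have not determined whether conformism and polynomial forgetting together imply more.

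## APPENDIX

A function on $H$ is *local* if it depends on finitely many coordinates. The map $\sigma$ deletes the latest outcome of a history. "Increasing" is meant weakly.

In Sections 3 and 4 all outcomes have positive probability. A local rule therefore induces an irreducible aperiodic finite chain on all sufficiently long blocks. It has a unique invariant distribution, which has full support and attracts every initial distribution.

### Proof of Lemma 1

For continuous $\phi$, let $P\phi(h)$ be the expectation of $\phi$ one period after $h$. This function is continuous, and it depends continuously on $(f,\theta)$ in the supremum norm. Passing to the limit in the invariance equation gives (i).

Along a path $h^0,h^1,\ldots$, the terms $\phi(h^{t+1})-P\phi(h^t)$ are bounded martingale differences, so their averages tend to zero almost surely. Apply this to a countable dense set of functions $\phi$. Almost surely, every limit point $w$ of the empirical distribution of histories is then invariant. Under such a $w$ the latest action has distribution $\theta+(1-|\theta|)w(f)$. Since $H$ is compact, this proves (ii) and shows that $E_f(\theta)$ is nonempty.

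The sets $F_f(\theta)$ are convex and lie in the compact set $\operatorname{conv}f(H)\subset\Delta^\circ$. The graph of $F_f$ is closed by (i). If $|\theta|=1$, outcomes are independent and identically distributed. This proves (iii). ∎

### Proof of Theorem 2

Clearly (c) implies (a), and (a) implies (b) by Lemma 1. Assume (b), with $F=[\ell,u]$. By semicontinuity we can choose $\beta>0$ with
$$\beta<\alpha<1-\beta,\qquad 2\beta<\ell\leq u<1-2\beta.$$

For a local rule $g$, let $\mu^g_p$ be its invariant distribution and put $R(g,p)=\mu^g_p(g)$. Write $w\preceq w'$ if $w(\phi)\leq w'(\phi)$ for all increasing local $\phi$.

Suppose $g\leq g'$ are conformist. If we generate their actions from the same uniform random variables, ordered histories remain ordered. It follows that
$$w\preceq w'\quad\text{for all }w\in E_g(p),\ w'\in E_{g'}(p),\quad\text{if }g\text{ or }g'\text{ is local}.\tag{1}$$
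To see this, start both chains from a common history drawn from the invariant distribution of one rule, and let the chain of the other, local, rule converge.

A *bracket* is a pair of local conformist rules $a\leq b$, with $a\neq b$, such that
$$a(\mathbf 0)=b(\mathbf 0)=\beta,\qquad a(\mathbf 1)=b(\mathbf 1)=1-\beta.$$
Given a bracket, put $f_t=(1-t)a+tb$, $\mu_{p,t}=\mu_p^{f_t}$, and $r(p,t)=R(f_t,p)$. By Lemma 1(i), $\mu_{p,t}$ and $r(p,t)$ are continuous on $[0,1]^2$.

The proof has five parts. The first three concern a fixed bracket, the fourth narrows it, and the fifth takes a limit.

**(i) The order of the distributions.** *The function $r$ is strictly increasing in $t$. If $\mu_{p,t}\preceq\mu_{p',t'}$, then $p=p'$, and also $t\leq t'$ unless $p=1$.*

For $t<t'$, (1) and full support give
$$r(p,t')-r(p,t)\geq(t'-t)\mu_{p,t}(b-a)>0.$$
For all large $n$, the probabilities under $\mu_{p,t}$ that the last $n$ actions are all ones, or all zeros, are fixed positive multiples of
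$$[p\alpha+(1-p)(1-\beta)]^n\quad\text{and}\quad[p(1-\alpha)+(1-p)(1-\beta)]^n.$$
Both bases decrease strictly in $p$. The first event is increasing, so dominance requires $p\geq p'$. The second is decreasing, so dominance requires $p\leq p'$. Finally, $\mu_{p,t}(h_1)=p\alpha+(1-p)r(p,t)$ is strictly increasing in $t$ when $p<1$.

**(ii) Monotone estimation.** *Let $\psi(p,t)$ be continuous, increasing in $t$, and constant in $t$ at $p=1$. For each $\varepsilon>0$ there are a finite vector $\phi$ of increasing local functions and an increasing Lipschitz function $\Phi$ such that*
$$|\Phi(\mu_{p,t}(\phi))-\psi(p,t)|\leq\varepsilon\quad\text{on }[0,1]^2.\tag{2}$$

We use Stone's lattice argument. Take $z,z'\in[0,1]^2$. If $\psi(z)>\psi(z')$, part (i) shows that $\mu_z\preceq\mu_{z'}$ is false. Some increasing local function therefore has a larger mean under $\mu_z$. A positive affine transformation of it has means exactly $\psi(z)$ and $\psi(z')$. If $\psi(z)=\psi(z')$, a constant has these means. Thus for every pair there is an increasing local $\phi_{zz'}$ whose mean agrees with $\psi$ at both points.

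Fix $z$. By compactness, the minimum of the means of finitely many $\phi_{zz'}$ is at most $\psi+\varepsilon$ everywhere, and it equals $\psi$ at $z$. By compactness again, the maximum of finitely many such minima is at least $\psi-\varepsilon$ everywhere. This maximum of minima defines $\Phi$.

**(iii) Averaging.** *Let $\phi$ be a finite vector of increasing local functions, and let $\Gamma$ be increasing and Lipschitz with values in $[0,1]$. Suppose that for all $(p,t)$,*
$$|\Gamma(\mu_{p,t}(\phi))-\tau(p)-\kappa(p)(t-\tau(p))|\leq\varepsilon,$$
*where $0\leq\kappa\leq1-\eta<1$ and $\varepsilon/\eta\leq\tau\leq1-\varepsilon/\eta$. Define*
$$A_n\phi=\frac1n\sum_{j=0}^{n-1}\phi\circ\sigma^j,\qquad T_n=\Gamma(A_n\phi),\qquad g_n=(1-T_n)a+T_nb.$$
*Then $g_n$ is local and conformist. If $n\to\infty$ along a subsequence and $p_n\to p$, every limit point of $R(g_n,p_n)$ lies in*
$$[\,r(p,\tau(p)-\varepsilon/\eta),\ r(p,\tau(p)+\varepsilon/\eta)\,].$$

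Conformism holds because $T_n$, $a$, and $b$ are increasing and $a\leq b$. Let $w_n$ and $P_n$ be the invariant distribution and transition operator of $(g_n,p_n)$. Set
$$t^*=\inf\{t:w_n(T_n>t)\to0\}\in[0,1].$$
Then $w_n((T_n-t^*)^+)\to0$. Let $\mu$ and $P$ be the invariant distribution and operator of $(f_{t^*},p)$.

For an increasing local function $\chi$, put $V=\sum_{j\geq0}(P^j\chi-\mu(\chi))$. For large $m$, the operator $P$ preserves the increasing functions of the first $m$ coordinates. The series converges geometrically, so $V$ is increasing and local, and $V-PV=\chi-\mu(\chi)$.

The difference $P_nV(h)-PV(h)$ is the difference in the probabilities of action 1, multiplied by $V(1h)-V(0h)\geq0$. Hence, with $C$ independent of $n$,
$$\chi-\mu(\chi)\leq V-P_nV+C|p_n-p|+C(T_n-t^*)^+.$$
Average this over $n$ periods of the stationary $g_n$ chain. The sum of the terms $V-P_nV$ is a bounded boundary term plus a martingale with bounded increments, so its expected absolute value is $O(\sqrt n)$. We obtain
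$$w_n\big((A_n\chi-\mu(\chi))^+\big)\to0.\tag{3}$$

Apply (3) to each coordinate of $\phi$. Since $\Gamma$ is increasing and Lipschitz, $w_n((T_n-\Gamma(\mu(\phi)))^+)\to0$. The definition of $t^*$ gives
$$t^*\leq\Gamma(\mu(\phi))\leq\tau(p)+\kappa(p)(t^*-\tau(p))+\varepsilon,$$
so $t^*\leq\tau(p)+\varepsilon/\eta$.

Now apply (3) to $\chi=f_{t^*}$. Stationarity gives $w_n(A_n\chi)=w_n(\chi)$, and $g_n\leq f_{t^*}+(T_n-t^*)^+$. Hence $\limsup w_n(g_n)\leq r(p,t^*)$, which proves the upper bound. The lower bound follows by reversing the inequalities and using $\sup\{t:w_n(T_n<t)\to0\}$ in place of $t^*$.

**(iv) Narrowing a bracket.** *Let $\ell'\leq u'$ be continuous, with $\ell'(1)=u'(1)$, $R(a,\cdot)<\ell'$, and $u'<R(b,\cdot)$. For each $\zeta>0$ there is a bracket $(a',b')$ with $a\leq a'\leq b'\leq b$ and $b'-a'\leq(b-a)/2$ such that*
$$\ell'-\zeta<R(a',\cdot)<\ell',\qquad u'<R(b',\cdot)<u'+\zeta.\tag{4}$$

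Define $x(p)$ and $y(p)$ by $r(p,x(p))=\ell'(p)$ and $r(p,y(p))=u'(p)$. By (i) these are continuous, with $0<x\leq y<1$ and $x(1)=y(1)$. Choose $0<\eta\leq1/2$ so that $\eta\leq x\leq y\leq1-\eta$, and so that changing $t$ by at most $\eta$ changes $r$ by at most $\zeta/2$. Put
$$c=\frac{x+y}2,\qquad \kappa=\frac{y-x}{y-x+\eta},\qquad \psi(p,t)=c(p)+\kappa(p)(t-c(p)).$$
Then $\kappa(1)=0$ and $0\leq\kappa\leq1-\eta$. Both $(1-\kappa)c$ and $(1-\kappa)(1-c)$ are at least $\eta/2$, so $\psi$ takes values in $[\eta/2,1-\eta/2]$. With $\tau_-=x-\eta/2$ and $\tau_+=y+\eta/2$, direct calculation gives
$$\psi(p,t)\pm\eta/2=\tau_\pm(p)+\kappa(p)(t-\tau_\pm(p)).$$

Apply (ii) with $\varepsilon=\eta^2/4$. Truncating $\Phi$ to $[\eta/2,1-\eta/2]$ preserves (2). Let $a'_n$ and $b'_n$ be the rules in (iii) for $\Gamma=\Phi-\eta/2$ and $\Gamma=\Phi+\eta/2$. They lie between $a$ and $b$, and $b'_n-a'_n=\eta(b-a)$, so they form a bracket.

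If $p_n\to p$, part (iii) puts every limit point of $R(b'_n,p_n)$ in
$$[\,r(p,y(p)+\eta/4),\ r(p,y(p)+3\eta/4)\,]\subset(u'(p),\,u'(p)+\zeta).$$
The corresponding statement holds for $a'_n$. If (4) failed at some $p_n$ for infinitely many $n$, a convergent subsequence of $(p_n)$ would contradict these statements. So (4) holds for all large $n$.

We also record that symmetry can be preserved. Suppose $\alpha=1/2$, $\ell'=1-u'$, and $b(h)=1-a(\bar h)$. Interchanging the actions sends $\mu_{p,t}$ to $\mu_{p,1-t}$. Hence $c=1/2$ and $\psi(p,1-t)=1-\psi(p,t)$. Add the increasing statistics $\phi^*(h)=-\phi(\bar h)$, and replace $\Phi(v)$ by
$$\tfrac12[\Phi(v)+1-\Phi(-v^*)].$$
This preserves (2), monotonicity, and the range of $\Phi$, and it gives $b'_n(h)=1-a'_n(\bar h)$.

**(v) The limit.** We need continuous functions $\ell_j\uparrow\ell$ and $u_j\downarrow u$ with $\ell_j(1)=u_j(1)$. The function
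$$\omega(s)=\ell(1)-\inf\{\ell(p):p\in[0,1],\ p\geq1-s\}$$
is increasing and tends to zero as $s\downarrow0$. Thus $\ell_*(1-s)=\ell(1)-s^{-1}\int_s^{2s}\omega$, with $\ell_*(1)=\ell(1)$, is a continuous minorant of $\ell$. Take
$$\ell_j(p)=\max\Big\{\ell_*(p),\ \inf_{p'}\big[\ell(p')+j|p-p'|\big]\Big\}.$$
Construct $u_j$ in the same way from above, taking $u_j=1-\ell_j$ in the symmetric case.

Let $a_0$ equal $1-\beta$ if the last $N\geq2$ actions are all ones, and $\beta$ otherwise. Let $b_0(h)=1-a_0(\bar h)$. No action has conditional probability above $1-\beta$. So for large $N$,
$$R(a_0,\cdot)\leq\beta+(1-\beta)^N<\ell,$$
and likewise $R(b_0,\cdot)>u$.

Suppose $R(a_k,\cdot)<\ell$ and $u<R(b_k,\cdot)$. The open sets
$$\{p:R(a_k,p)<\ell_j(p)\text{ and }u_j(p)<R(b_k,p)\}$$
increase with $j$ and cover $[0,1]$. Hence one of them, with $j\geq k$, is all of $[0,1]$. Apply (iv) with these $\ell_j,u_j$ and $\zeta=1/(k+1)$. The resulting bracket $(a_{k+1},b_{k+1})$ again satisfies the induction hypothesis.

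The brackets converge uniformly to a conformist rule $f$ with values in $[\beta,1-\beta]$, which is symmetric in the symmetric case. For every $p$ we have $R(a_k,p)\to\ell(p)$ and $R(b_k,p)\to u(p)$.

Fix $p$, and let $w^-$ and $w^+$ be limit points of $\mu_p^{a_k}$ and $\mu_p^{b_k}$. They belong to $E_f(p)$ by Lemma 1(i), with $w^-(f)=\ell(p)$ and $w^+(f)=u(p)$. By (1), every $w\in E_f(p)$ satisfies $w^-\preceq w\preceq w^+$. Convexity now gives $F_f(p)=[\ell(p),u(p)]$.

If $\ell(p)=u(p)$, then $w$ and $w^+$ give each coordinate $h_i$ the same mean. For any function $\chi$ of the first $m$ coordinates, both functions $C\sum_{i\leq m}h_i\pm\chi$ are increasing when $C$ is large. Hence $w(\chi)=w^+(\chi)$, and the invariant distribution is unique.

Finally, in the stationary chain with distribution $w^+$, the frequency of ones converges by Birkhoff's theorem. Its limit has mean $p\alpha+(1-p)u(p)$ and, by Lemma 1(ii), is almost surely no larger than this number. It therefore equals this number almost surely. The chain from $\mathbf 1$ can be coupled above the stationary chain and obeys the same upper bound, so it has the same limit. The argument from $\mathbf 0$ is the same. ∎

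### Proof of Theorem 3

Necessity is Lemma 1. For sufficiency, let $F$ be admissible and write $A=\{1,\ldots,d\}$. We build a hierarchy in which level $k$ holds a message in $\{1,\ldots,k\}$. At rare dates it estimates $\theta$, reads the message of level $k+1$, and draws a new message from a kernel. Part (i) defines the rule for arbitrary kernels, parts (ii) and (iii) compute its averages, and parts (iv) and (v) choose the kernels.

Let $B(r)=\{z\in\mathbb R^d:\sum z_i=0,\ \|z\|\leq r\}$. Comparing support functions gives the following fact for points and compact convex sets in $\Delta$:
$$C+B(r)\subseteq\operatorname{conv}\{z_i\},\quad \max_i\|z_i'-z_i\|\leq s\leq r\quad\Longrightarrow\quad C+B(r-s)\subseteq\operatorname{conv}\{z_i'\}.\tag{5}$$

The set $F(\Theta)$ is a compact subset of $\Delta^\circ$. Choose $r_0>0$ and $x_1,\ldots,x_d\in\Delta^\circ$ whose convex hull contains $F(\Theta)+B(r_0)$, and put $x_i=x_d$ for $i>d$. Let $c$ be the uniform mixed action and let $e=(1,-1,0,\ldots,0)/(2d)$. Put
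$$n_k=2^{k^4},\qquad m_k=k^4-k^3,\qquad \delta_k=n_k^{-\gamma},\qquad N_k=4n_{k-1}.$$
The levels are $k\geq k_0$, where $k_0\geq d$. Each estimate stated below for large $k$ has a threshold depending only on $d,\gamma,\bar p$, and $r_0$. We take $k_0$ above all these thresholds.

**(i) The rule.** For $1\leq i'\leq k+1$, let $K_k(\theta,i')$ be a probability vector on $\{1,\ldots,k\}$ which is $k$-Lipschitz in $\theta$.

Write $h_r=(a_r,y_r)$, where $y_r$ is the coin. The *label* $L(h)$ is the number of consecutive ones at the start of $y_1,y_2,\ldots$. Thus $a_r$ was chosen at the label $L(\sigma^rh)$. With $[a]$ denoting the unit vector of action $a$, define
$$Z_{k,\lambda}(h)=\frac{2^{\lambda+1}}{n_k}\sum_{r=1}^{n_k}1\{L(\sigma^rh)=\lambda\}\,[a_r].$$
Level $k$ reads only the labels in
$$\Lambda_k=\{k_0^2,\,k_0^2+1\}\cup\{(k+1)^2+i':1\leq i'\leq k+1\}.$$
Let $\hat\theta_k$ be a point of $\Theta$ nearest to
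$$Z_{k,k_0^2}-2d\,\big(Z_{k,k_0^2+1}-Z_{k,k_0^2}\big)_1\,c.$$
Let $\hat\imath_k$ be an index $i'\leq k+1$ that maximizes the first coordinate of $Z_{k,(k+1)^2+i'}$. Ties are broken in a fixed way.

Let $J_k(h)$ be the least $j\geq0$ with $y_{j+1}=\cdots=y_{j+m_k}=1$. When it is finite, put
$$U_k=\sum_{r=1}^{m_k}2^{-r}y_{J_k+m_k+r}.$$
If $J_k>n_k$, the *message* $X_k(h)$ is 1. Otherwise it is the least $i$ such that the first $i$ entries of $K_k(\hat\theta_k,\hat\imath_k)$ sum to more than $U_k$, with both estimates evaluated at $\sigma^{J_k}h$. The message depends only on the last $3n_k$ coins and on those of the last $3n_k$ actions that were chosen at labels in $\Lambda_k$.

The rule is
$$f(h)=\begin{cases}
x_{X_{k_0}(h)}&\text{if }L(h)<k_0^2,\\
c+e&\text{if }L(h)=k_0^2+1,\\
c+\delta_ke&\text{if }L(h)=k^2+X_k(h)\text{ for some }k>k_0,\\
c&\text{otherwise.}
\end{cases}$$
The cases are disjoint, and all values lie in $\Delta^\circ$.

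Suppose two histories agree in their first $n\geq3n_{k_0}$ coordinates. If either label is below $n$, the labels are equal, and the plans can differ only through a message $X_k$ with $3n_k>n$. If both labels are at least $n$, each plan is $c$ or $c+\delta_ke$ with $k^2+k\geq n$, so again $3n_k>n$. Hence $\operatorname{var}_nf\leq(3/n)^\gamma$.

For $i\leq k$, define the *frozen rule* $f^{k,i}$ by replacing $X_k$ with the constant $i$, and $\delta_j$ with zero for $j>k$. This rule is local and involves only the kernels below level $k$. For $k>k_0$ it is uniformly within $\delta_k$ of $f$. Let $v_k(\theta,i)$ be its average planned action, which is continuous in $\theta$, and put
$$V_k(\theta)=\operatorname{conv}\{v_k(\theta,i):i\leq k\}.$$

**(ii) Messages determine averages.** *If $g=f$ or $g=f^{k+1,i'}$, and $w\in E_g(\theta)$, then*
$$\Big\|w(g)-\sum_iw(X_k=i)\,v_k(\theta,i)\Big\|\leq\delta_{k+1}+2\cdot2^{-k^2}.\tag{6}$$

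Generate the $g$ chain $(h^t)$ from $h^0\sim w$, using fresh coins and fresh uniform variables to choose actions. Under $w$ the coins are independent and fair. The message $X_k(h^t)$ is constant for $0\leq t\leq N_k$ unless $J_k(h^0)>n_k/2$ or $J_k(h^t)=0$ for some $1\leq t\leq N_k$. For large $k$ these events have total probability at most
$$(1-2^{-m_k})^{\lfloor n_k/(2m_k)\rfloor}+N_k2^{-m_k}\leq2^{-k^3},\tag{7}$$
because $n_k2^{-m_k}=2^{k^3}$ and $N_k2^{-m_k}=2^{-3k^3+O(k^2)}$.

For each $i$, run the $f^{k,i}$ chain from a fixed history with the same coins and uniforms. Let $Y_i$ be its plan at date $N_k$. This variable is independent of $h^0$.

Suppose $X_k(h^t)=i$ for $0\leq t\leq N_k$, and compare the two chains up to date $N_k$. From date $(k+1)^2$ they have the same value of $\min\{L,(k+1)^2\}$, and they use the same level $k$ message. Suppose they use the same level $j+1$ message from a date $T\geq(k+1)^2$, where $k_0\leq j<k$. From $T$ on they then take the same actions at all labels in $\Lambda_j$. They therefore use the same level $j$ message from date $T+3n_j$.

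Since $(k+1)^2+3\sum_{k_0\leq j<k}n_j\leq N_k$, all messages up to level $k$ agree at date $N_k$. Thus $\|g(h^{N_k})-Y_i\|\leq\delta_{k+1}$.

The same comparison between two $f^{k,i}$ chains, one of them stationary, shows that their plans at date $N_k$ are identical. Hence $\mathbb EY_i=v_k(\theta,i)$. Comparing the expectations of $g(h^{N_k})$ and $Y_{X_k(h^0)}$, and using (7), gives (6).

**(iii) Messages are read correctly.** *Under the invariant distribution of $f^{k+1,i'}$, the law of $X_k$ is within $2^{-k^2}$ of $K_k(\theta,i')$.*

Under this rule the plan at each label $\lambda\in\Lambda_k$ is constant. The label has probability $2^{-\lambda-1}$, so the mean of $Z_{k,\lambda}$ is the action distribution at that label. Moreover, $Z_{k,\lambda}$ can be generated as a function of at most $3n_k$ independent coins and uniforms. Changing one of them changes any coordinate by at most
$$(\lambda+1)2^{\lambda+1}/n_k\leq4^{(k+2)^2}/n_k.$$

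We use McDiarmid's inequality [14]. If a function of $N$ independent variables changes by at most $b$ when one variable changes, then it deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-2\varepsilon^2/(Nb^2))$.

Put $\gamma'=(\gamma+1/2)/2$ and $\varepsilon_k=n_k^{-\gamma'}$. By stationarity, the probability that some coordinate of some $Z_{k,\lambda}(\sigma^jh)$, with $\lambda\in\Lambda_k$ and $0\leq j\leq n_k$, deviates by more than $\varepsilon_k$ is at most
$$2d(k+3)(n_k+1)\exp\!\Big(-\tfrac23\,n_k^{1-2\gamma'}16^{-(k+2)^2}\Big)\leq2^{-k^3}$$
for large $k$.

Outside this event, at all these shifts, $\|\hat\theta_k-\theta\|\leq10d\varepsilon_k$. Also $\hat\imath_k=i'$, because the correct label has an advantage in mean of at least $(1-\bar p)\delta_{k+1}/(2d)$, which exceeds $2\varepsilon_k$ for large $k$. The cumulative sums that define $X_k$ are then within $10dk\varepsilon_k$ of those of $K_k(\theta,i')$.

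The event $J_k=j$ depends only on $y_1,\ldots,y_{j+m_k}$, so $U_k$ is uniform on a grid of mesh $2^{-m_k}$. Let $X^*$ be the message obtained from $U_k$ and $K_k(\theta,i')$. Its law is within $k2^{-m_k}$ of $K_k(\theta,i')$. Using (7) to bound the probability that $J_k>n_k$, we have
$$\Pr(X_k\neq X^*)\leq2\cdot2^{-k^3}+k\big(20dk\varepsilon_k+2^{-m_k}\big).$$
This proves the claim for large $k$.

Combining (ii) and (iii), for every choice of kernels and every $k\geq k_0$ we obtain
$$\Big\|v_{k+1}(\theta,i')-\sum_iK_k(\theta,i')_i\,v_k(\theta,i)\Big\|\leq2^{-k},\tag{8}$$
$$F_f(\theta)\subseteq V_k(\theta)+B(2^{-k}).\tag{9}$$

**(iv) Approximating the target.** For $\rho>0$ put
$$F^\rho(\theta)=\operatorname{conv}\Big(\bigcup_{\|\theta'-\theta\|\leq\rho}F(\theta')\Big)+B(\rho).$$
*Let $z_1,\ldots,z_k:\Theta\to\Delta$ be continuous, and suppose that $F(\theta)+B(s_0)\subseteq\operatorname{conv}\{z_i(\theta)\}$ for some $s_0>0$ and all $\theta$. Then there are $r>0$ and finitely many Lipschitz probability vectors $\pi_1(\theta),\ldots,\pi_Q(\theta)$ such that, for all $\theta$,*
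$$F(\theta)+B(r)\subseteq\operatorname{conv}\{\pi_q(\theta)\cdot z(\theta):q\leq Q\}\subseteq F^\rho(\theta).\tag{10}$$
Here $\pi\cdot z$ denotes the average of the $z_i$ with weights $\pi$.

Let $r=\min\{s_0/4,\rho/5\}$ and fix $\theta_0$. Choose a polytope between $F(\theta_0)+B(3r)$ and $F(\theta_0)+B(4r)$. Write its vertices as $\pi\cdot z(\theta_0)$, with $\pi$ in a finite set $\Pi$ of probability vectors.

Take an open ball about $\theta_0$, of radius at most $\rho$, on which each $z_i$ is within $r$ of $z_i(\theta_0)$ and $F(\theta)\subseteq F(\theta_0)+B(r)$. On this ball the hull of the points $\pi\cdot z(\theta)$, $\pi\in\Pi$, contains $F(\theta)+B(r)$ by (5). It also lies in $F(\theta_0)+B(5r)\subseteq F^\rho(\theta)$.

Choose finitely many such balls $O_s$, with sets $\Pi_s$, so that the concentric balls of half the radius cover $\Theta$. Let $\chi_s:\Theta\to[0,1]$ be Lipschitz, equal to one on the half ball and to zero outside $O_s$. Pick $\pi^s\in\Pi_s$ and put $\bar\pi=\sum_s\chi_s\pi^s/\sum_s\chi_s$. The required maps are
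$$\chi_s\pi+(1-\chi_s)\bar\pi,\qquad \pi\in\Pi_s,$$
for all $s$. The first inclusion in (10) holds because some $\chi_s(\theta)$ equals one. The second holds because $F^\rho(\theta)$ is convex.

**(v) Choosing the kernels.** Call level $k$ *safe* if $F(\theta)+B(2^{2-k})\subseteq V_k(\theta)$ for all $\theta$. Labels of at least $k_0^2$ have probability $2^{-k_0^2}$, so $\|v_{k_0}(\theta,i)-x_i\|\leq2\cdot2^{-k_0^2}$. By (5), level $k_0$ is safe when $k_0$ is large.

Suppose the kernels below a safe level $k$ have been chosen. Provisionally let every level $j\geq k$ copy its input, by making $K_j(\theta,i')$ the point mass at $\min\{i',j\}$. By (8), for each $i\leq k$ the functions $v_j(\cdot,i)$ converge uniformly to a continuous $z_i$, with
$$\|v_j(\theta,i)-z_i(\theta)\|\leq2^{1-j}.$$
By (5), the hull of the $z_i(\theta)$ contains $F(\theta)+B(2^{1-k})$. Apply (iv) with $\rho=1/k$.

Choose $j>k$ so large that $j\geq Q$, every $\pi_q$ is $j$-Lipschitz, and $5\cdot2^{-j}\leq r$. Keep the provisional kernels below level $j$, discard the others, and set
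$$K_j(\theta,i')=\pi_{\min\{i',Q\}}(\theta),$$
with zero weight on messages above $k$. This does not change $v_j$. By (8),
$$\|v_{j+1}(\theta,i')-\pi_{\min\{i',Q\}}(\theta)\cdot z(\theta)\|\leq3\cdot2^{-j}.$$
By (5) and (10), level $j+1$ is safe. By (9) and (10), whatever kernels are chosen later,
$$F_f(\theta)\subseteq F^{1/k}(\theta)+B(2^{2-k}).\tag{11}$$
Repeating this step defines all the kernels and gives infinitely many safe levels for which (11) holds.

Since $F$ is upper hemicontinuous with compact convex values, the sets on the right of (11) shrink to $F(\theta)$. Hence $F_f(\theta)\subseteq F(\theta)$.

Conversely, $f^{k,i}\to f$ uniformly in $h$ and $i$, so Lemma 1(i) gives
$$\max_{i\leq k}\operatorname{dist}\big(v_k(\theta,i),F_f(\theta)\big)\to0.$$
At every safe level $F(\theta)\subseteq V_k(\theta)$, and $F_f(\theta)$ is closed and convex. Therefore $F(\theta)\subseteq F_f(\theta)$. ∎
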